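# The Failure Probability of Augmented $l_1$ Minimization with Weibull Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** - Augmented $l_1$ minimization with an $m\times n$ Weibull matrix is known to recover all bounded $k$-sparse signals except with probability $2\exp(-c_1m)$. This paper determines how far that probability can be lowered. Let $L=\ln(n/m)$, and suppose that $L\to\infty$ and $kL/m\to0$, with the Weibull exponent and the relative smoothing parameter fixed. For every finite exponent $r\ge1$ the failure probability is $((C+o(1))kL/m)^{m/2}$. We identify $C$, which becomes independent of $r$ as $k\to\infty$. For the Rademacher matrix and $k\ge2$, the probability is $2^{-m}$ times a factor larger than every power of $n$, and we find the logarithm of this factor asymptotically. For stable recovery with a fixed noise constant, exponential decay in $m$ is optimal.

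**Index Terms** - Compressed sensing, null space property, Weibull random variable, large deviations, random polytope

## 1. Introduction

A random measurement matrix is drawn once and then used for every signal, so one wants to know the chance of a bad draw. Let $A\in\mathbb R^{m\times n}$, and let $y=Ax^0$, where $x^0$ is $k$-sparse. The limit of the linearized Bregman iteration [4] solves the augmented $l_1$ model
$$\min_x\ \Phi(x):=\|x\|_1+\frac1{2\alpha}\|x\|_2^2\quad\text{subject to}\quad Ax=y.\tag{1.1}$$
For noisy data $y=Ax^0+\zeta$ with $\|\zeta\|_2\le\varepsilon$, one uses
$$\min_x\ \Phi(x)\quad\text{subject to}\quad\|Ax-y\|_2\le\varepsilon.\tag{1.2}$$
We allow $\alpha=\infty$, which gives ordinary $l_1$ minimization. We consider signals with $\|x^0\|_\infty\le M$ and put
$$\lambda=1+M/\alpha.$$

Throughout, $A=W/\sqrt m$. The entries of $W$ are independent copies of a symmetric variable $\xi$ of variance one with
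$$\Pr(|\xi|\ge t)=\exp\left(-\big(\sqrt{\Gamma(1+2/r)}\,t\big)^r\right),\qquad t\ge0,$$
where $r\ge1$. For $r=\infty$, $\xi$ is a random sign.

Building on Foucart [10] and on Lai and Yin [14], Li and Zhang [15] showed that for $\alpha\ge8M$ and $m\ge Ck\ln(n/k)$, the solution of (1.2) obeys
$$\|x^*-x^0\|_2\le C_3\varepsilon+C_4\frac{\sigma_k(x^0)}{\sqrt k}\tag{1.3}$$
for all such signals and noise vectors, except with probability $2\exp(-c_1m)$. Here $\sigma_k(x)$ is the $l_1$ distance from $x$ to the $k$-sparse vectors. The order of $m$ in this theorem is optimal. We ask how far the probability can be improved.

Bounds of the form $\exp(-cm)$ hold for subgaussian entries [2] and under weak moment assumptions [5]. More is known for Gaussian matrices and $\alpha=\infty$, where Donoho and Tanner [6,7] bounded the failure probability by sums of polytope angles. Their method depends on rotation invariance. For Rademacher matrices a natural comparison is the singularity problem. A square sign matrix of order $m$ is singular with probability $(1/2+o(1))^m$ [18], which is the rate given by two parallel columns; see also [13]. By analogy one might expect sparse recovery to fail with probability about $n^2 2^{-m}$. We show that this is false for $k\ge2$. To our knowledge, sharp asymptotics of the failure probability were not known for any Weibull exponent.

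We fix $r$ and $\lambda$ and work in the regime
$$L:=\ln(n/m)\to\infty,\qquad kL/m\to0.\tag{1.4}$$
The sparsity $k$ may be bounded or unbounded. Equivalently, each $o(1)$ in the limit (1.4) is below any prescribed tolerance once $n\ge Cm$ and $m\ge CkL$ for a large enough constant $C$. The word "eventually" also refers to (1.4).

Let $F$ be the event that some $k$-sparse $x^0$ with $\|x^0\|_\infty\le M$ is not the unique solution of (1.1) for $y=Ax^0$. For a finitely supported sequence $h$, define
$$\Delta(h)=\max_{|S|\le k}\big(\lambda\|h_S\|_1-\|h_{S^c}\|_1\big).$$
For $r<\infty$ and $h\ne0$, let $f_h$ be the continuous density of $\sum_jh_j\xi_j$, where the $\xi_j$ are independent copies of $\xi$. Put
$$\Theta_k=\sup_{h\ne0}\Delta(h)f_h(0).\tag{1.5}$$
This number depends only on $k$, $r$ and $\lambda$. Our results are the following three theorems.

**Theorem 1.1.** Let $1\le r<\infty$ and $k\ge1$. Under (1.4),
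$$\Pr(F)^{1/m}=(1+o(1))\,\Theta_k\sqrt{\frac{4\pi eL}{m}}.$$
Moreover $0<\Theta_k<\infty$, and $\Theta_k\sim\lambda\sqrt{k/(2\pi)}$ as $k\to\infty$. Hence, if also $k\to\infty$, then
$$\Pr(F)=\left((2e+o(1))\frac{\lambda^2kL}{m}\right)^{m/2}.$$

For $r=\infty$, let $d_{\min}$ be the least Hamming distance between $w_i$ and $\pm w_j$ over $i\ne j$, where the $w_j$ are the columns of $W$. Let
$$I(t)=\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t),\qquad I(\pm1)=\ln2.\tag{1.6}$$

**Theorem 1.2.** Let $r=\infty$, $k\ge2$ and $D=L/I(1/\lambda)$. Under (1.4),
$$\Pr(F)=2^{-m}\left(\frac mL\right)^{(1+o(1))D}.$$
In particular, $2^m\Pr(F)$ eventually exceeds every fixed power of $n$. Conditionally on $F$, the ratio $d_{\min}/D$ tends to $1$ in probability.

Thus a typical bad Rademacher matrix has no parallel columns. Up to sign, its closest columns differ in about $D$ places, and $D$ is set by the smoothing parameter.

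**Theorem 1.3.** Fix $\tau\ge1$. Let $F_\tau$ be the event that (1.3), with $C_3=\tau$ and $C_4=1$, fails for some $\|x^0\|_\infty\le M$, some $\varepsilon$ and $\zeta$ with $\|\zeta\|_2\le\varepsilon$, and some solution $x^*$ of (1.2). Under (1.4), eventually
$$(c/\tau)^m\le\Pr(F_\tau)\le(C/\tau)^m\qquad\text{if }1\le r<\infty,$$
$$2^{-m}\le\Pr(F_\tau)\le(1/2+\omega(\tau))^m\qquad\text{if }r=\infty.$$
Here $c,C>0$ depend only on $r$, and $\omega(\tau)\to0$ as $\tau\to\infty$. The lower bounds hold for every value of $C_4$.

In this regime, the best exponent $c_1$ for (1.3) is therefore $\ln C_3+O(1)$ when $r<\infty$. When $r=\infty$ it is at most $\ln2$, and it approaches $\ln 2$ as $C_3$ grows.

**Remark 1.4.** For Laplace entries, $f_h(0)=\frac1{2\pi}\int\prod_j(1+h_j^2t^2/2)^{-1}dt$. Keeping only the $k$ largest entries of $h$ decreases neither factor in (1.5). Proschan's theorem [16] says that, among convex combinations of $k$ independent copies of a symmetric log-concave variable, the average gives the most mass to every centered interval. Consequently,
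$$\Theta_k=\frac{\lambda k}{\sqrt2\,4^{k-1}}\binom{2k-2}{k-1}\qquad(r=1).$$
For Rademacher entries, the choice $\alpha=8M$ of [15] gives $D\approx2.09L$, while $\alpha=\infty$ gives $D=\log_2(n/m)$.

## 2. Failure of the Null Space Property

In this section we translate failure into a statement about $\ker W$, and then about the convex hull of the columns. We assume (1.4) throughout. Positive constants $c,C$ may depend on $r$ and $\lambda$. A unit vector has $l_2$ norm one.

**Lemma 2.1** [14]. If $F$ occurs, then $\Delta(h)\ge0$ for some nonzero $h\in\ker W$. Conversely, $F$ occurs if some $h\in\ker W$ has $\Delta(h)>0$. For $\alpha=\infty$, it suffices that $h\neq0$ and $\Delta(h)\ge0$.

**Proof.** For $k$-sparse $x^0$ with $\|x^0\|_\infty\le M$, convexity gives $\Phi(x^0+h)-\Phi(x^0)\ge-\Delta(h)$. Conversely, let $S$ attain $\Delta(h)$ and put $x^0=-M\operatorname{sign}(h_S)$. For small $t>0$,
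$$\Phi(x^0+th)-\Phi(x^0)=-t\Delta(h)+t^2\|h\|_2^2/(2\alpha).\qquad\square$$

Since $\xi$ is centered and subexponential, there is $c_0=c_0(r)>0$ such that
$$\mathbb E\exp\Big(c_0\Big|\sum_jg_j\xi_j\Big|\Big)\le3\quad\text{for all unit }g.\tag{2.1}$$
Write $V(b,\eta)=\{z\in\mathbb R^n:\|z\|_1\le b\sqrt k,\ \|z\|_2\le\eta\}$. The next lemma is a standard net argument.

**Lemma 2.2.** Fix $b,\eta>0$.

(i) Every subset of $V(b,1)$ contains an $\eta$-net of itself, in $l_2$, of size $e^{o(m)}$.

(ii) There is $c=c(r)>0$ such that, uniformly in $u>0$,
$$\Pr\Big(\sup_{z\in V(b,\eta)}\|Wz\|_1>u\eta m\Big)\le e^{o(m)}(3e^{-cu})^m.$$

**Proof.** Let $s=\lceil16b^2k/\eta^2\rceil$. Then $\ln\binom ns\le s(L+\ln(em/s))=o(m)$. Split a vector with $\|z\|_1\le b\sqrt k$ into blocks of $s$ entries in order of decreasing modulus. The $l_2$ norms of the blocks after the first sum to at most $\|z\|_1/\sqrt s\le\eta/4$.

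It follows that $V(b,1)$ is covered by $\binom ns(1+8/\eta)^s$ balls of radius $\eta/2$. This proves (i).

For (ii), take a $1/2$-net of the unit sphere on each support of size $s$, with at most $\binom ns5^s$ points in total. The supremum in (ii) is at most $4\eta\max_g\|Wg\|_1$ over these points. By (2.1), $\Pr(\|Wg\|_1>um/4)\le(3e^{-c_0u/4})^m$. $\square$

**Lemma 2.3.** Let $r<\infty$. The densities $f_h$ of unit vectors $h$ are uniformly bounded and uniformly equicontinuous. They converge uniformly to the standard normal density as $\|h\|_\infty\to0$. Moreover $c\sqrt k\le\Theta_k\le C\sqrt k$, and $\Theta_k\sim\lambda\sqrt{k/(2\pi)}$ as $k\to\infty$.

**Proof.** Let $p$ and $\varphi$ be the density and the characteristic function of $\xi$. Put $a=\min(r-1,1/2)$ if $r>1$, and $a=1/2$ if $r=1$. On $(0,1]$ we have $|p'(x)|\le Cx^{a-1}$ and $|p''(x)|\le Cx^{a-2}$. Both derivatives decay exponentially at infinity. For $t\ge1$, write
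$$\varphi(t)=-\frac2t\int_0^\infty p'(x)\sin(tx)\,dx.$$
Splitting at $1/t$ and integrating the second part by parts gives $|\varphi(t)|\le Ct^{-1-a}$. Also $|\varphi(t)|<1$ for $t\ne0$, and $\varphi(t)=1-t^2/2+o(t^2)$ at zero. Hence $|\varphi(t)|\le(1+ct^2)^{-(1+a)/2}$ for all $t$. For unit $h$ this yields
$$\prod_j|\varphi(h_jt)|\le(1+ct^2)^{-(1+a)/2}.$$
The right side is integrable. Fourier inversion gives boundedness and equicontinuity. The central limit theorem and dominated convergence give the normal limit.

The product in (1.5) is scale invariant, so we may take $h$ to be a unit vector. Then $\Delta(h)\le\lambda\sqrt k$, and so $\Theta_k\le C\sqrt k$. The direction $(1,1/2)$ shows that $\Theta_k>0$. The vector with $k$ equal entries shows that $\Theta_k\ge(1-o(1))\lambda\sqrt{k/(2\pi)}$ as $k\to\infty$.

For the reverse bound, let $h'$ retain the entries of $h$ of modulus at most $k^{-1/4}$. Then
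$$\Delta(h)\le\lambda\big(k^{1/4}+\sqrt k\,\|h'\|_2\big).$$
If $\|h'\|_2\le k^{-1/8}$, then $\Delta(h)f_h(0)\le Ck^{3/8}$. Otherwise $\|h'\|_\infty/\|h'\|_2\le k^{-1/8}$, so
$$f_h(0)\le\|f_{h'}\|_\infty\le\frac{1+o(1)}{\sqrt{2\pi}\,\|h'\|_2}.$$
This proves the asymptotic formula. Together with positivity, it gives $\Theta_k\ge c\sqrt k$. $\square$

Put $\nu=\sqrt{4\pi eL/m}$. For a set $T$ of column indices, let $K_T$ be the convex hull of the points $\pm w_j$, $j\notin T$, and $\pm\sqrt m\,e_i$, $i\le m$. We bound its volume by the method of Gluskin [11]; see also [1]. We need the sharp constant, and we need it for the second moment of the volume.

**Proposition 2.4.** For $r<\infty$, we have $\big(\mathbb E\operatorname{vol}(K_\emptyset)^2\big)^{1/2}\le e^{o(m)}\nu^m$.

**Proof.** Fix $0<\beta<1$ and $q>1$. Set
$$\ell=(m/L)^{1/5},\qquad B=\sqrt m+m^{1/4}L^{3/4},\qquad t=(1+\beta)\sqrt{2Lm}.$$
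Then $\ell$, $B/L$ and $t/B$ tend to infinity. Write $w_j=w_j'+w_j''$, where $w_j'$ retains the entries of modulus at most $\ell$. Call the column *good* if $\|w_j'\|_2\le(1+\beta)\sqrt m$ and $\|w_j''\|_1\le\beta B$.

By Hoeffding's inequality, the first condition fails with probability at most $\exp(-8\beta^2m/\ell^4)=\exp(-8\beta^2L\ell)$. By (2.1),
$$\mathbb E\exp(c_0\|w_j''\|_1/2)\le\exp(3me^{-c_0\ell/2})=e^{o(L)}.$$
Thus, eventually, a column is good except with probability $e^{-4L}$.

Let $\tilde w_j=w_j'$ for good columns and $\tilde w_j=w_j$ otherwise. Define
$$P=\{v:\|v\|_\infty\le t/B,\ |\langle v,\tilde w_j\rangle|\le t\text{ for all }j\}.$$
Then $K_\emptyset\subset(1+\beta)tP^\circ$, where $P^\circ$ is the polar body.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$, and let $G$ be a standard normal variable. Šidák's inequality [17] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
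$$\gamma(P)\ge\Pr(|G|\le t/B)^m\prod_j\gamma_j,\qquad\gamma_j=\Pr{}_G\big(|G|\,\|\tilde w_j\|_2\le t\big).$$
For a good column, $\gamma_j\ge1-e^{-L}/\sqrt L$. For every column, $\gamma_j^{-1}\le C(1+\|w_j\|_2/t)$, and each fixed moment of this bound is $O(1)$. The Cauchy–Schwarz inequality therefore gives $\mathbb E\gamma_j^{-2q}\le1+o(e^{-L})$. The columns are independent and $ne^{-L}=m$, so
$$\mathbb E\,\gamma(P)^{-2q}\le e^{o(m)}.\tag{2.2}$$

Hölder's inequality, applied to the integral of the Gaussian density over $P$, gives
$$\operatorname{vol}(P)\ge\gamma(P)^q(2\pi a_q)^{m/2},\qquad a_q=\Big(\frac q{q-1}\Big)^{q-1}.$$
The Blaschke–Santaló inequality gives $\operatorname{vol}(P)\operatorname{vol}(P^\circ)\le\operatorname{vol}(B_2^m)^2\le(2\pi e/m)^m$, where $B_2^m$ is the Euclidean unit ball. Therefore
$$\operatorname{vol}(K_\emptyset)\le\big((1+\beta)^2\sqrt{e/a_q}\;\nu\big)^m\gamma(P)^{-q}.$$
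Apply (2.2), and then let $\beta\to0$ and $q\to\infty$, so that $a_q\to e$. $\square$

For every $r$, let $I$ be the Legendre transform of $\Lambda(\theta)=\ln\mathbb Ee^{\theta\xi}$. Then $I(t)\sim t^2/2$ at zero, and $I$ is given by (1.6) when $r=\infty$. Describing a random polytope through $I$ goes back to Dyer, Füredi and McDiarmid [8]. Inner bounds based on half-space probabilities and the VC dimension appear in [12].

**Lemma 2.5.** Fix $\beta,\rho\in(0,1)$, and specify a set of at least $n/2$ columns. Eventually, with probability at least $1/2$, their convex hull contains every $y$ such that
$$\|y\|_\infty\le\rho\quad\text{and}\quad\sum_iI(y_i)\le(1-\beta)L.$$
For $r=\infty$, the first condition may be replaced by $y\in\{-1,0,1\}^m$.

**Proof.** Constants in this proof may depend on $\rho$. Let $w$ be a column. We claim that for all such $y$ and all $v\neq 0$,
$$\Pr(\langle v,w-y\rangle\ge0)\ge p:=e^{-(1-\beta/2)L}.\tag{2.3}$$
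Choose $\theta_i$ with $\Lambda'(\theta_i)=y_i$. These parameters lie in a compact subset of the interior of the domain of $\Lambda$. Also $\|\theta\|_2\le C\|y\|_2\le C\sqrt L$.

Tilt the law of $w$ by the density $\exp(\langle\theta,w\rangle-\sum_i\Lambda(\theta_i))$. Under the tilted law, the coordinates of $w-y$ are independent and centered, with variances between $c$ and $C$ and bounded fourth moments. So $X=\langle v,w-y\rangle$ satisfies $\mathbb EX^4\le C(\mathbb EX^2)^2$, and hence
$$c(\mathbb EX^2)^{1/2}\le\mathbb E|X|=2\mathbb EX_+\le2(\mathbb EX^2)^{1/2}\Pr(X\ge0)^{1/2}.$$
By Chebyshev's inequality, for large $C'$ the event $\{X\ge0,\ \langle\theta,w-y\rangle\le C'\sqrt L\}$ has tilted probability at least $c$. On this event the tilting density is at most $\exp(\sum_iI(y_i)+C'\sqrt L)$. This proves (2.3).

If $r=\infty$ and $y\in\{-1,0,1\}^m$ has $d$ nonzero entries, require $w$ to agree with $y$ on them. By symmetry of the other entries, the probability in (2.3) is at least $2^{-d-1}\ge p$.

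We now use the epsilon-net theorem [3]: for an absolute constant $C$, a sample of $C(m/p)\ln(2/p)$ or more independent points in $\mathbb R^m$ meets every closed half-space of measure at least $p$, with probability at least $1/2$. Here this sample size is $o(n)$. By (2.3), no admissible $y$ can then be strictly separated from the specified columns. $\square$

The last two lemmas concern $r=\infty$. Call $(\pm e_i\pm e_j)/\sqrt2$, $i\ne j$, a *pair vector*. Treating the vectors near these separately is familiar from the singularity problem [13]. Let $\psi(s)$ be the supremum of $\mathbb E\exp(-s|\sum_jg_j\xi_j|)$ over finitely supported unit vectors $g$. Let $\psi_\delta(s)$ be the supremum over those at $l_2$ distance at least $\delta$ from all pair vectors. By Markov's inequality, for unit $g$,
$$\Pr(\|Wg\|_1\le xm)\le(e^{sx}\psi(s))^m.\tag{2.4}$$
The same bound holds with $\psi_\delta$ for vectors in the smaller class.

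**Lemma 2.6.** We have $\lim_{s\to\infty}\psi(s)\le1/2$, and $\lim_{s\to\infty}\psi_\delta(s)\le3/8$ for each $0<\delta\le1/2$.

**Proof.** Take $s_l\to\infty$ and unit vectors $g^l$ that asymptotically attain the supremum. We may assume that their entries are nonnegative and nonincreasing, and that $g^l\to b$ coordinatewise. The entries after the $J$-th are at most $J^{-1/2}$. So, by the central limit theorem, $\sum_jg^l_j\xi_j$ converges in law to
$$X=\sum_jb_j\xi_j+(1-\|b\|_2^2)^{1/2}G,$$
with $G$ an independent standard normal variable. The limit in question is at most $\mathbb Ee^{-s|X|}$ for every $s$, and hence at most $\Pr(X=0)$.

This probability is zero unless $\|b\|_2=1$, in which case $g^l\to b$ in $l_2$. If $b$ has at least three nonzero entries, the probability is at most $3/8$. Indeed, a signed sum of three nonzero numbers takes any given value for at most three of the eight sign choices [9]. If $b$ has at most two nonzero entries, the probability is $1/2$ for a pair vector and zero otherwise. $\square$

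**Lemma 2.7.** Let $r=\infty$ and fix $\beta>0$. There is $c_\beta>0$ such that the following holds eventually. Let $H$ be a set of $d$ rows with $(1+\beta)D\le d\le m/2$, and condition on $w_1$ and $w_2$ differing exactly on $H$. Then the probability that some $h\in\ker W$ satisfies $\Delta(h)\ge0$ and $h_1>0>h_2$ is at most $3e^{-c_\beta m}$.

**Proof.** Rescale such an $h$ so that $h_1=1+t$ and $h_2=-1+t$, where $|t|<1$. Let $z$ be the rest of $h$.

Delete the rows in $H$ and the second column. What remains is a Rademacher matrix with at least $m/2$ rows, and its kernel contains $(2t,z)$. By [2, Theorem 5.2], except with probability $2e^{-cm}$, this matrix has, after normalization, the restricted isometry property with constant $1/2$ and order $\lfloor cm/L\rfloor$. Splitting into blocks as in Lemma 2.2 then shows that every kernel vector $x$ satisfies $\|x\|_2\le C\sqrt{L/m}\,\|x\|_1$. Since $L/m\to0$, the contribution of $t$ to the right side can be absorbed into the left side. This gives
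$$\|z\|_2\le C_0\sqrt{L/m}\,\|z\|_1.\tag{2.5}$$
The condition $\Delta(h)\ge0$ implies $2+\|z\|_1\le(1+\lambda)(2+\sqrt k\|z\|_2)$. By (2.5) and (1.4),
$$\|z\|_1\le2\lambda+o(1).\tag{2.6}$$

Choose $0<\rho<1/\lambda$ with $(1+\beta)I(\rho)\ge(1+\beta/2)I(1/\lambda)$. Then choose $\kappa>0$ with $\rho+C_0\sqrt\kappa<1/\lambda$. For $j\ge3$, put
$$X_j=\Big|\frac1d\sum_{i\in H}W_{i1}W_{ij}\Big|,\qquad J=\{j:X_j>\rho\}.$$
The $X_j$ are independent, and $\Pr(j\in J)\le2e^{-dI(\rho)}\le2e^{-(1+\beta/2)L}$. By Chernoff's bound,
$$\Pr(|J|\ge\kappa m/L)\le\big(2eLe^{-\beta L/2}/\kappa\big)^{\kappa m/L}\le e^{-\beta\kappa m/4}.$$

For $i\in H$ we have $(Wz)_i=-2W_{i1}$. If $|J|<\kappa m/L$ and (2.5) holds, it follows that
$$2\le\sum_j|z_j|X_j\le\rho\|z\|_1+\sqrt{|J|}\,\|z\|_2\le(\rho+C_0\sqrt\kappa)\|z\|_1.$$
This contradicts (2.6). $\square$

**Proof of Theorem 1.1.** The assertions about $\Theta_k$ are in Lemma 2.3. Fix $0<\beta<1/4$.

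*Upper bound.* By Lemma 2.3, $f_g(x)\le f_g(0)+\beta/2+C_\beta|x|$ for all unit $g$. The arithmetic-geometric mean inequality gives $\delta>0$ such that
$$\prod_{i=1}^mf_g(y_i)\le(f_g(0)+\beta)^m\quad\text{whenever }\|y\|_1\le2\delta m.\tag{2.7}$$

Take a large fixed integer $Q$, and put $N=Qk$ and $\eta=\sqrt\lambda\,Q^{-1/4}$. For $|T|=N$, let $B_T$ be the event that some $z\in V(\lambda,\eta)$ supported outside $T$ has $\|Wz\|_1>\delta m$. This event depends only on the columns outside $T$. By Lemma 2.2(ii) with $u=\delta/\eta$, we can fix $Q$ so that eventually $\Pr(B_T)\le\beta^{2m}$.

Let $\mathcal E$ be the event that $\|Wx\|_1\le(m^2/k)\|x\|_2$ for all $N$-sparse $x$. Lemma 2.2(ii), applied to $V(\sqrt Q,1)$ with $u=m/k$, gives
$$\Pr(\mathcal E^c)^{1/m}\le4e^{-cm/k}=o(\Theta_k\nu).\tag{2.8}$$
For each $T$ of size $N$, choose a $(k/m)^2$-net of the unit sphere of $\mathbb R^T$. The number of pairs $(T,g')$, with $g'$ in the net for $T$, can be taken to be at most $\binom nN(3m^2/k^2)^N=e^{o(m)}$.

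Suppose that $F\cap\mathcal E$ occurs, and take $h$ from Lemma 2.1. Let $T$ index its $N$ largest entries in modulus. Write $g=h_T$ and $z=h_{T^c}$, and normalize so that $\|g\|_2=1$. Since $\Delta(h)=\Delta(g)-\|z\|_1$, we have
$$\|z\|_1\le\Delta(g)\le\lambda\sqrt k,\qquad\|z\|_\infty\le N^{-1/2}.$$
Thus $z\in V(\lambda,\eta)$. A nearest net point $g'$ satisfies
$$\|W(g'-g)\|_1\le k,\qquad|\Delta(g')-\Delta(g)|\le\lambda\sqrt N(k/m)^2=o(\sqrt k).$$
Now $Wg'=-Wz+W(g'-g)$, and $K_T$ contains the $l_1$ ball of radius $\sqrt m$. Hence, eventually,
$$Wg'\in t(g')K_T,\qquad t(g'):=\max(\Delta(g'),0)+\beta\sqrt k.\tag{2.9}$$
In addition, either $B_T$ occurs or $\|Wg'\|_1\le2\delta m$.

For a fixed pair $(T,g')$, the vector $Wg'$ is independent of $(K_T,B_T)$. Its density is $\prod_if_{g'}(y_i)\le C^m$. By (2.7), the probability that (2.9) and this alternative both hold is at most
$$t(g')^m\Big[(f_{g'}(0)+\beta)^m\,\mathbb E\operatorname{vol}(K_T)+C^m\,\mathbb E\big(\operatorname{vol}(K_T)\mathbf 1_{B_T}\big)\Big].$$
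By the Cauchy–Schwarz inequality and Proposition 2.4, this is at most
$$e^{o(m)}\big[t(g')(f_{g'}(0)+C\beta)\nu\big]^m\le e^{o(m)}\big[(\Theta_k+C\beta\sqrt k)\nu\big]^m.$$
Sum over $(T,g')$, and use (2.8) and $\Theta_k\ge c\sqrt k$. We obtain
$$\Pr(F)^{1/m}\le(1+C\beta+o(1))\Theta_k\nu,$$
where $C$ does not depend on $\beta$.

*Lower bound.* By passing to subsequences, we may assume that $k$ is constant or tends to infinity. Choose a unit vector $g$ with $\Delta(g)f_g(0)\ge(1-\beta)\Theta_k$. In the first case we take a fixed $g$. In the second we take $k$ equal entries. In both cases $f_g(0)$ is bounded away from zero, and the support $T$ of $g$ eventually has at most $n/2$ elements.

Let $a=(L/(km))^{1/4}$ and
$$E=\{y\in\mathbb R^m:\|y\|_\infty\le a,\ \|y\|_2\le(1-\beta)\sqrt{2L}\}.$$
Since $a\to0$ and $I(t)\sim t^2/2$, Lemma 2.5 shows that the convex hull of the columns outside $T$ contains $E$ with probability at least $1/2$.

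To estimate the volume of $E$, let $Y$ have independent $N(0,s^2)$ coordinates, where $s=(1-2\beta)\sqrt{2L/m}$. Since $a/s\to\infty$, the event $\|Y\|_\infty\le a$ has probability $e^{-o(m)}$. Conditionally on it, Chebyshev's inequality gives $\|Y\|_2^2=(1+o(1))ms^2$ with probability at least $1/2$. Such points lie in $E$, and the density of $Y$ at them is $(2\pi es^2)^{-m/2}e^{o(m)}$. Hence
$$\operatorname{vol}(E)^{1/m}\ge(1-2\beta-o(1))\nu.$$

Suppose that the hull contains $E$ and that $Wg\in(1-\beta)\Delta(g)E$. Then $Wg=Wz$ for some $z$ supported outside $T$ with $\|z\|_1<\Delta(g)$. Thus $\Delta(g-z)>0$, and $F$ occurs by Lemma 2.1.

The two events just used are independent. On $\Delta(g)E$, every coordinate has modulus at most $\lambda\sqrt k\,a\to0$. By equicontinuity,
$$\Pr(F)\ge\tfrac12\big[(1-\beta)\Delta(g)(f_g(0)-o(1))\big]^m\operatorname{vol}(E).$$
So $\Pr(F)^{1/m}\ge(1-4\beta-o(1))\Theta_k\nu$. Letting $\beta\to0$ completes the proof. $\square$

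**Proof of Theorem 1.2.** Under (1.4), both $\ln n=o(m)$ and $\ln n=o(L\ln(m/L))$ hold. For every fixed $\theta>0$, a union bound therefore gives
$$\Pr(d_{\min}\le\theta D)\le n^22^{-m}\Big(\frac{em}{\theta D}\Big)^{\theta D}=2^{-m}(m/L)^{(\theta+o(1))D}.\tag{2.10}$$
Fix $0<\beta<1/4$.

*Lower bound.* If $\lambda>1$, choose $\rho\in(1/\lambda,1)$ with $(1-2\beta)I(\rho)\le(1-\beta)I(1/\lambda)$. If $\lambda=1$, put $\rho=1$. Let $d=\lfloor(1-2\beta)D\rfloor$.

With probability $\binom md2^{-m}$, the columns $w_1$ and $w_2$ differ in exactly $d$ places. In that case $y=\rho(w_1-w_2)/2$ satisfies $\sum_iI(y_i)\le(1-\beta)L$. By Lemma 2.5, it lies in the convex hull of the other columns with conditional probability at least $1/2$.

When it does, $w_1-w_2=Wz$ for some $z$ supported outside $\{1,2\}$ with $\|z\|_1=2/\rho$. Since $k\ge2$,
$$\Delta(e_1-e_2-z)\ge2\lambda-2/\rho.$$
The right side is positive for $\lambda>1$ and zero for $\lambda=1$. In both cases Lemma 2.1 gives $F$. Therefore
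$$\Pr(F)\ge\tfrac12\binom md2^{-m}=2^{-m}(m/L)^{(1-2\beta+o(1))D}.\tag{2.11}$$

*Upper bound.* We show that eventually
$$\Pr\big(F,\ d_{\min}\ge(1+\beta)D\big)\le2^{-m}.\tag{2.12}$$
Let $b=1+\lambda$. The set $V(b,1)$ contains the pair vectors and all unit vectors with $\Delta\ge0$. Fix $u$ so that $3e^{-cu}\le1/5$ in Lemma 2.2(ii). Next choose $0<\delta\le1/2$ so small that
$$u\delta\le1/2,\qquad(e/(u\delta))^{u\delta}\le e^{c_\beta/2},$$
with $c_\beta$ from Lemma 2.7. By Lemma 2.6, we can then choose $s$ and $\eta>0$ with $e^{su\eta}\psi_\delta(s)\le0.45$.

By Lemma 2.2(ii), outside an event of probability $2\cdot4^{-m}$,
$$\sup_{z\in V(2b,\eta)}\|Wz\|_1\le u\eta m,\qquad\sup_{z\in V(2b,\delta)}\|Wz\|_1\le u\delta m.\tag{2.13}$$
Assume (2.13), and let $h\in\ker W$ be a unit vector with $\Delta(h)\ge0$.

Suppose first that $h$ is at distance at least $\delta$ from all pair vectors. The unit vectors of $V(b,1)$ with this property contain an $\eta$-net of size $e^{o(m)}$. By (2.13), some net point $g$ has $\|Wg\|_1\le u\eta m$. By (2.4) with $\psi_\delta$, this has probability at most $e^{o(m)}0.45^m$.

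Otherwise $h$ is within $\delta$ of a pair vector. Up to an overall sign there are fewer than $n^2$ of these, and by symmetry it suffices to treat $(e_1-e_2)/\sqrt2$. Then $h_1>0>h_2$. By (2.13), the columns $w_1$ and $w_2$ differ in at most $u\delta m$ places. On the event in (2.12) they differ in at least $(1+\beta)D$ places. By Lemma 2.7, the total probability of this case is at most
$$n^22^{-m}\sum_{d\le u\delta m}\binom md\,3e^{-c_\beta m}\le3n^22^{-m}e^{-c_\beta m/2}.$$

The three contributions sum to $o(2^{-m})$, which proves (2.12). Combining (2.10), (2.11) and (2.12), and letting $\beta\to0$, gives the formula for $\Pr(F)$. Since $\ln n=o(D\ln(m/L))$, the quantity $2^m\Pr(F)$ eventually exceeds every fixed power of $n$.

Finally, the bound (2.10) with $\theta=1-\beta$ and the bound (2.12) are both $o(\Pr(F))$. This proves the assertion about $d_{\min}$. $\square$

**Proof of Theorem 1.3.** Suppose that $|W_{i1}-W_{i2}|\le1/(2\tau)$ for all $i$. This has probability at least $(c/\tau)^m$ for $r<\infty$, and exactly $2^{-m}$ for $r=\infty$. Take $y=MAe_1$ and $\varepsilon=2M/(3\tau)$. Both $Me_1$ and $Me_2$ are admissible signals for these data, and both have $\sigma_k=0$. Their distance is $\sqrt2M>2\tau\varepsilon$, so (1.3) fails for at least one of them. This proves the lower bounds.

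For the upper bounds, put $h=x^*-x^0$, and let $S$ index the $k$ largest entries of $x^0$ in modulus. When $x^0$ is replaced by $x^*$, a coordinate $j\in S$ changes $\Phi$ by at least $-\lambda|h_j|$. A coordinate $j\notin S$ changes it by at least
$$|h_j|-2|x_j^0|-|x_j^0|^2/(2\alpha)\ge|h_j|-(1+\lambda)|x_j^0|.$$
Since $\Phi(x^*)\le\Phi(x^0)$, we get
$$\|h\|_1\le(1+\lambda)\big(\sqrt k\|h\|_2+\sigma_k(x^0)\big).$$
Also $\|Wh\|_1\le m\|Ah\|_2\le2m\varepsilon$.

If (1.3) fails, then $\|h\|_2>\tau\varepsilon+\sigma_k(x^0)/\sqrt k$. So the unit vector $\bar h=h/\|h\|_2$ lies in $V(b,1)$ with $b=2(1+\lambda)$, and $\|W\bar h\|_1\le2m/\tau$.

Choose $u$ with $3e^{-cu}\le1/(2\tau)$, and put $\eta=1/(u\tau)$. Take an $\eta$-net of size $e^{o(m)}$ among the unit vectors of $V(b,1)$. By Lemma 2.2(ii), outside an event of probability $\tau^{-m}$, the event $F_\tau$ forces $\|Wg\|_1\le3m/\tau$ for some net point $g$.

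For $r<\infty$, the density of $Wg$ is at most $C^m$, with $C$ depending only on $r$. Hence
$$\Pr(\|Wg\|_1\le3m/\tau)\le C^m\frac{(6m/\tau)^m}{m!}\le(6eC/\tau)^m.$$
For $r=\infty$, (2.4) bounds this probability by $\big(e^{3/\sqrt\tau}\psi(\sqrt\tau)\big)^m$. By Lemma 2.6, the base has limit at most $1/2$ as $\tau\to\infty$. A union bound over the net proves both upper bounds. $\square$
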